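# The Price of Super Learning a Causal Dose–Response Curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** In regression, cross-validation combines any collection of estimators at a cost logarithmic in their number. Oracle inequalities for the causal dose–response curve also require accurate estimators of the treatment and outcome mechanisms. We determine what can be guaranteed without this requirement. Let the exposure take finitely many values. Each model in a library consists of an arbitrary class of treatment mechanisms and, for each dose, an arbitrary class of outcome regressions, with the covariate distribution unrestricted. We construct a single estimator that converges at rate $n^{-\rho/(1+\rho)}$, up to logarithms, on every model in the library on which some estimator converges uniformly at rate $n^{-\rho}$, $0<\rho\le 1/2$. We prove that this exponent cannot be improved for any $\rho$, even for a library of two models. Up to logarithms, root-$n$ estimators can therefore always be combined at rate $n^{-1/3}$, and in general no faster. The estimator targets both mechanisms sequentially and satisfies an oracle inequality for the doubly robust remainder itself. This inequality and the lower bound also hold for continuous exposures.

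**Keywords:** causal inference, dose–response curve, super learner, oracle inequality, minimax adaptation

## 1 Introduction

An analyst who estimates the effect of an exposure rarely knows which assumptions on the confounding are correct. The treatment mechanism and the outcome regression may be smooth, sparse, additive or monotone, and each possibility calls for a different estimator. In regression, the super learner removes the need to choose [1, 2]. Its oracle inequality implies that a finite union of models is essentially no harder than its hardest member, whatever the models are.

Díaz and van der Laan [3] pursued this program for the causal dose–response curve (CDRC). They estimate the risk of each candidate by cross-validated targeted minimum loss–based estimation and select the minimizer. Their selector is asymptotically equivalent to the oracle under conditions on the nuisance estimators, which are expected to hold when the treatment mechanism is estimated faster than the curve. Later oracle inequalities have sharper remainders, but still contain the error of the nuisance estimators used for validation [4, 5]. Other proposals minimize a pseudo-risk [6] or rely on an asymptotically unbiased benchmark [7].

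These conditions matter because a candidate can be more accurate than the procedure that judges it. Higher-order estimators [8] and balancing estimators [9] can be root-$n$ consistent when the product of the nuisance errors is much larger than $n^{-1/2}$. Adaptation is understood over Hölder scales [10]. The product rate is known to be optimal in models defined only by nuisance accuracy [11, 12], and with no restrictions at all there is no uniformly consistent estimator [13]. For linear functionals, a union of convex models can be much harder than its members [14], and unions of many convex models reduce to unions of two [15]. To our knowledge, the basic question has remained open: if the CDRC can be estimated well in each of several arbitrary models, how well can it be estimated without knowing which one holds?

This article answers the question, up to logarithms, for finitely many doses and variation independent models. The rate $n^{-\rho}$ in each model always yields the rate $n^{-\rho/(1+\rho)}$ in their union, and there are pairs of models for which nothing better is possible. We assume no smoothness, convexity or entropy condition, and neither nuisance parameter needs to be consistently estimable. In the worst case, two root-$n$ models already cost as much as $\exp(n^{2/3})$ of them.

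Several tools come from elsewhere. The targeting step uses defensive forecasting [16] inside an online one-step estimator [17]. Targeting the treatment mechanism as well as the outcome regression was suggested in [3] and developed in [18]. Our covering lemma adapts the disambiguation argument of Alon et al. [19], and the use of sets shattered by two classes at once follows Hu and Peale [20]. The link between shattering and minimax risk uses moment matching, as in Wu and Yang [21] and, for causal effects with discrete covariates, Zeng et al. [22].

Section 2 defines the problem and the estimator. Section 3 gives an oracle inequality for its remainder. Section 4 contains the guarantee for arbitrary libraries, and Section 5 shows that its exponent is optimal. Section 6 discusses limitations. All proofs are in the appendices.

## 2 Definition and estimation of the CDRC over a library of models

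We observe $n\ge2$ independent copies of $O=(W,A,Y)\sim P_0$, with covariates $W\in\mathcal W$, exposure $A\in\mathcal A$ and outcome $Y\in[0,1]$. Let $g_0(a|w)$ be the conditional density of $A$ with respect to a probability measure $\mu$, and let $Q_0(a,w)=E_0(Y|A=a,W=w)$. Every treatment mechanism is assumed to satisfy $\epsilon\le g\le1/\epsilon$ for a known $\epsilon\in(0,1)$. In the absence of unmeasured confounding, the CDRC is
$$\psi_0(a)=\Psi(P_0)(a)=E_0Q_0(a,W).$$
Let $\|\cdot\|$ denote the norm of $L^2(\mu)$. The error of an estimator and the minimax error of a model are
$$\mathcal E_P(\hat\psi)=\{E_P\|\hat\psi-\Psi(P)\|^2\}^{1/2},\qquad r_n(\mathcal M)=\inf_{\hat\psi}\sup_{P\in\mathcal M}\mathcal E_P(\hat\psi).$$
The infimum is over all estimators based on $n$ observations.

For a function $f$ with $|f|\le1$, put $\theta_f=\int f\psi_0\,d\mu$. The pseudo-risk used in [3] to rank a candidate $\psi$ is $\|\psi\|^2-2\theta_\psi$. We first estimate $\theta_f$.

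### 2.1 A sequentially targeted estimator

Let $\mathcal R=[\epsilon,1/\epsilon]\times[0,1]$. A *box* $B$ assigns to each $i\le n$ and each dose $a$, measurably, a nonempty closed rectangle $I_i(a)\times K_i(a)\subset\mathcal R$. The box is *valid* if every rectangle contains the corresponding pair $(g_0(a|W_i),Q_0(a,W_i))$. Its area is
$$\operatorname{area}(B)=\frac1n\sum_{i=1}^n\int|f(a)|\,|I_i(a)|\,|K_i(a)|\,d\mu(a).$$
A box of small area may specify the treatment mechanism for some subjects and the outcome regression for others.

Let $B_1,B_2,\ldots$ be boxes with weights $\omega_j>0$, $\sum_j\omega_j\le1$. Boxes and weights may depend on $W_1,\ldots,W_n$, but not on the exposures or outcomes. For $(p,q)\in\mathcal R$, let $(\tilde p,\tilde q)$ be the nearest point in the rectangle of $B_j$ at $(i,a)$, and put $u=\tilde p-p$ and $v=\tilde q-q$. Define the two-dimensional clever covariates
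$$H^\pm_{ij}(a,p,q)=\epsilon^{-2}(u,v)\pm f(a)\Big(\frac{v}{\tilde p},\frac{u}{p\tilde p}\Big).\tag{1}$$
Set $\lambda=\epsilon^6/100$ and $Z^\pm_{0j}=1$. For $i=1,\ldots,n$, perform two steps.

1. Let $(S_1,S_2)=\sum_j\omega_j(Z^+_{i-1,j}H^+_{ij}+Z^-_{i-1,j}H^-_{ij})$. For each $a$, choose a point $(p_i(a),q_i(a))\in\mathcal R$ at which
$$S_1\cdot\{p'-p_i(a)\}\le0,\qquad S_2\cdot\{q'-q_i(a)\}\le0\qquad\text{for all }(p',q')\in\mathcal R.\tag{2}$$

2. Write $(H_1(a),H_2(a))=H^\pm_{ij}(a,p_i(a),q_i(a))$, and update $Z^\pm_{ij}=Z^\pm_{i-1,j}(1+X^\pm_{ij})$, where
$$X^\pm_{ij}=\lambda\Big[H_1(A_i)-\int H_1p_i\,d\mu+H_2(A_i)\{Y_i-q_i(A_i)\}\Big].$$

A solution of (2) exists by Brouwer's theorem, applied to the continuous map that projects $(p,q)+(S_1,S_2)$ onto $\mathcal R$. We take the lexicographically smallest fixed point. The function $p_i$ need not integrate to one. The estimator is
$$\hat\theta_f=\frac1n\sum_{i=1}^n\Big[\int fq_i\,d\mu+\frac{f(A_i)}{p_i(A_i)}\{Y_i-q_i(A_i)\}\Big].\tag{3}$$

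### 2.2 The estimator associated with a library

Suppose now that $\mathcal A=\{1,\ldots,J\}$ and that $\mu$ is uniform. Then $\bar g=g/J$ is the probability of a dose.

**Definition 1.** A model is *variation independent* if, for nonempty classes $\mathcal G,\mathcal Q_1,\ldots,\mathcal Q_J$, it consists of all $P$ such that $g\in\mathcal G$ and $Q(a,\cdot)\in\mathcal Q_a$ for each $a$. The distribution of $W$ is unrestricted, and the conditional distribution of $Y$ is restricted only through its mean.

A *library* is a finite or countable list $\mathcal M_1,\mathcal M_2,\ldots$ of such models, with weights $\pi_k>0$, $\sum_k\pi_k\le1$.

Fix a dose $a$. The *label* of $(g,Q)$ at $w$ is the vector
$$(\bar g(1|w),\ldots,\bar g(J|w),Q(a,w)),$$
with each entry rounded down to a multiple of $n^{-2}$. Let $F_k$ be the finite set of label sequences that members of $\mathcal M_k$ produce at $W_1,\ldots,W_n$. We assume that points of $\mathcal W$ are measurable and that $F_k$ is a measurable function of the covariates. The latter is automatic for countable classes or countable $\mathcal W$.

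Two labels *conflict at level $x$* if the product of their absolute differences in $\bar g(a|\cdot)$ and in $Q(a,\cdot)$ exceeds $x$. For each $k$ and each $x\in\{1,1/2,1/4,\ldots\}\cap[1/n,1]$, proceed as follows.

1. Cover $F_k$ by the smallest possible number $N_{k,x}$ of products $C_1\times\cdots\times C_n$ of conflict-free sets of labels, breaking ties by a fixed rule.
2. Turn each product into a box. At dose $a$, use the smallest closed rectangle containing all values of $(g(a|W_i),Q(a,W_i))\in\mathcal R$ that are compatible with $C_i$. At other doses, use $\mathcal R$.
3. Give this box the weight $\pi_k/\{(1+\log_2n)N_{k,x}\}$.

With all these boxes and $f=1_{\{a\}}$, define $\hat\psi(a)=J\hat\theta_f$.

## 3 An oracle inequality for the doubly robust remainder

**Theorem 1.** *For discrete or continuous exposures, let $\bar\theta_f=n^{-1}\sum_i\int f(a)Q_0(a,W_i)\,d\mu(a)$. There is a constant $C$, depending only on $\epsilon$, such that*
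$$E\big\{(\hat\theta_f-\bar\theta_f)^2\,\big|\,W_1,\ldots,W_n\big\}^{1/2}\le C\Big[\frac1{\sqrt n}+\inf_{j:\,B_j\text{ valid}}\Big\{\operatorname{area}(B_j)+\frac{\log(1/\omega_j)}n\Big\}\Big].$$

The proof is in Appendix A. Since $E(\bar\theta_f-\theta_f)^2\le1/n$, the theorem also bounds the error for $\theta_f$.

The price $\log(1/\omega_j)/n$ is added to the error, not to its square. For example, suppose that one of $K$ proposed treatment mechanisms is correct and that nothing is known about $Q_0$. Selecting a mechanism and then bounding the remainder by a product of errors gives $\sqrt{\log K/n}$. Theorem 1 gives $n^{-1/2}+\log K/n$.

## 4 An oracle inequality for arbitrary libraries

The next theorem compares $\hat\psi$ with the best possible estimator for each model.

**Theorem 2 (Oracle inequality).** *There is a constant $C$, depending only on $J$ and $\epsilon$, such that for every library of variation independent models, every $k$ and every $n\ge2$,*
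$$\sup_{P\in\mathcal M_k}\mathcal E_P(\hat\psi)\le C\Big[\min_{1\le m\le n}\Big\{r_m(\mathcal M_k)+\frac{m\log^4n}{n}\Big\}+\frac{\log(1/\pi_k)}n+\frac1{\sqrt n}\Big].\tag{4}$$

The proof is in Appendix B. It shows that if any estimator attains error $r$ with $m$ observations, then on every set of $n$ covariate values the model can be covered by $\exp(Cm\log^4n)$ boxes of area $C(r+1/n)$.

**Corollary 1.** *The estimator $\hat\psi$ has the following properties.*

1. *It is uniformly consistent on every $\mathcal M_k$ that admits a uniformly consistent estimator.*
2. *If $r_m(\mathcal M_k)=O(m^{-\rho})$ for some $\rho\in(0,1/2]$, then*
$$\sup_{P\in\mathcal M_k}\mathcal E_P(\hat\psi)=O\Big\{\Big(\frac{\log^4n}{n}\Big)^{\rho/(1+\rho)}+\frac{\log(1/\pi_k)}n\Big\}.$$
3. *Given any candidate estimates $\hat\Psi_1,\ldots,\hat\Psi_K$, the selector $\hat l=\arg\min_l\|\hat\Psi_l-\hat\psi\|$ satisfies*
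$$\|\hat\Psi_{\hat l}-\psi_0\|\le\min_l\|\hat\Psi_l-\psi_0\|+2\|\hat\psi-\psi_0\|.$$
*For $P_0\in\mathcal M_k$, it is therefore asymptotically equivalent to the oracle selector whenever the oracle's error is of larger order than the right side of (4).*

The first claim follows by taking $m=\lceil\sqrt n\rceil$, the second by taking $m\asymp(n/\log^4n)^{1/(1+\rho)}$, and the third from the triangle inequality. The estimator does not use $\rho$ or $r_m(\mathcal M_k)$.

### 4.1 Discussion on the assumptions of Theorem 2

1. The nuisance parameters need not be estimable. A model may fix $g$ on one half of the covariate space, fix $Q$ on the other half, and leave each arbitrary elsewhere.

2. Variation independence across doses cannot be dropped. With $J=2$ and $\epsilon=1/2$, the models $\{Q(1,\cdot)=Q(2,\cdot)\}$ and $\{\bar g\equiv1/2\}$ both admit root-$n$ estimators. Let $Y$ be binary and $W$ uniform on $N$ points, and draw the values $\bar g(1|w)=Q(1,w)=Q(2,w)$ independently and uniformly from $\{1/4,3/4\}$. As $N\to\infty$, the curve tends to $(1/2,1/2)$. Unless two covariate values coincide, the sample has the same law as under $\bar g\equiv1/2$, $Q(1,\cdot)\equiv5/8$ and $Q(2,\cdot)\equiv3/8$. No estimator is uniformly consistent on the union.

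3. Variation independence between $g$ and $Q$ cannot be dropped either. The same argument applies when the first model is $\{Q(1,\cdot)=\bar g(1|\cdot),\ Q(2,\cdot)\equiv1/2\}$.

## 5 Optimality of the exponent

The loss from $\rho$ to $\rho/(1+\rho)$ cannot be avoided by any method.

**Theorem 3 (Lower bound).** *Let $\rho\in(0,1/2]$, $J=2$ and $\epsilon=1/2$. There are two variation independent models $\mathcal M_+$ and $\mathcal M_-$ on a countable covariate space, with the same class of treatment mechanisms, and constants $c,C>0$, such that for every $n\ge2$,*
$$r_n(\mathcal M_\pm)\le Cn^{-\rho}\log^2n,\qquad r_n(\mathcal M_+\cup\mathcal M_-)\ge c\,n^{-\rho/(1+\rho)}\log^{-4}n.$$

The proof is in Appendix C. The two models do not depend on $n$. The lower bound applies to all estimators, and so to every way of selecting or combining candidates. By Theorem 2, it is attained up to logarithms.

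The theorem also holds for a continuous exposure. Replace dose 1 by a uniform draw from $[0,1/2)$ and dose 2 by a uniform draw from $[1/2,1]$. This leaves all minimax errors unchanged.

In the construction, confounding acts at many resolutions. Each model relates the confounding at resolutions too fine to observe to the confounding at observable ones, so the bias can be removed by extrapolation. The two models extrapolate differently, and the data cannot tell which is right. Most of the work goes into making the extrapolation valid for every covariate distribution and every pairing of a treatment mechanism with an outcome regression.

## 6 Discussion

Theorems 2 and 3 identify how much of the super learner's guarantee survives confounding. Over variation independent models, uniform consistency is always preserved under finite unions, and so are polynomial rates. The exponent can fall from $\rho$ to $\rho/(1+\rho)$, and no further. Additional conditions, such as those on the nuisance estimators in [3], are therefore needed for any uniform guarantee of oracle performance.

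The results have limitations. Theorem 2 is proved for finitely many doses, although Theorems 1 and 3 cover continuous exposures. A smooth continuous curve links the outcome regressions at neighboring doses, and Section 4.1 shows that arbitrary links of this kind cannot be allowed. The proof of Theorem 2 also uses the absence of restrictions on the covariate distribution. We have not optimized the logarithmic factors, and the lower bound concerns the worst case, so particular libraries may be combined at little cost. Finally, the covers in Section 2.2 can be exponentially large, and we make no claim of computational efficiency.

## Appendix A

**Proof of Theorem 1.** Condition throughout on $W_1,\ldots,W_n$. Let $E_i$ denote expectation given the first $i-1$ observations. At step $i$, abbreviate $g=g_0(\cdot|W_i)$, $Q=Q_0(\cdot,W_i)$, $p=p_i$, $q=q_i$ and $z^2=u^2+v^2$. By (1), $|H^\pm_{ij}|\le2\epsilon^{-2}z$, and $z\le2/\epsilon$. Hence
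$$|X^\pm_{ij}|\le0.1,\qquad E_i(X^\pm_{ij})^2\le24\lambda^2\epsilon^{-6}\int z^2d\mu\le\frac\lambda4\int z^2d\mu.\tag{5}$$
In particular, $0<Z^\pm_{ij}\le1.1^n$, so the series defining $(S_1,S_2)$ converges uniformly. Also,
$$E_iX^\pm_{ij}=\lambda\int\{H_1(g-p)+H_2\,g(Q-q)\}\,d\mu.\tag{6}$$
By (2) and (6), $\sum_j\omega_j(Z^+_{ij}+Z^-_{ij})$ is a nonnegative supermartingale in $i$. Thus $EZ^\pm_{nj}\le2/\omega_j$.

Fix a valid box $B_j$. The $i$th summand in (3) has conditional mean $\int fQ\,d\mu+b_i$, where
$$b_i=\int f\Big(\frac gp-1\Big)(Q-q)\,d\mu.$$
Define $\tilde b_i$ in the same way, with $(\tilde p,\tilde q)$ in place of $(p,q)$. Both $(g,Q)$ and $(\tilde p,\tilde q)$ lie in the box, so $n^{-1}\sum_i|\tilde b_i|\le\operatorname{area}(B_j)/\epsilon$. Direct calculation gives
$$b_i-\tilde b_i=\int f\Big\{\frac v{\tilde p}(g-p)+\frac u{p\tilde p}\,g(Q-q)-\frac{uv}{\tilde p}\Big\}d\mu.$$
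Because $\tilde p$ and $\tilde q$ are projections onto intervals containing $g$ and $Q$, we have $u(g-p)\ge u^2$ and $vg(Q-q)\ge\epsilon v^2$. Together with (1), (6) and $|uv|/\tilde p\le z^2/(2\epsilon)$, this yields
$$E_iX^\pm_{ij}\ge\pm\lambda(b_i-\tilde b_i)+\frac\lambda2\int z^2d\mu.$$
Since $(1+X)^{-1}\le1-X+2X^2$ for $|X|\le1/2$, inequality (5) now implies
$$E_i(1+X^\pm_{ij})^{-1}\le\exp\{\mp\lambda(b_i-\tilde b_i)\}.$$

Put $T=\sum_i(b_i-\tilde b_i)$. Iterating the last inequality gives $E(e^{\pm\lambda T}/Z^\pm_{nj})\le1$. By Cauchy–Schwarz,
$$Ee^{\pm\lambda T/2}\le(EZ^\pm_{nj})^{1/2}\le(2/\omega_j)^{1/2}.$$
Integrating the resulting tail bounds gives $(ET^2)^{1/2}\le C\{1+\log(1/\omega_j)\}$. Finally, $\hat\theta_f-\bar\theta_f-n^{-1}\sum_ib_i$ is an average of bounded martingale differences, so its second moment is at most $C/n$. $\square$

## Appendix B

In this appendix, constants depend only on $J$ and $\epsilon$. Fix a dose $a$, a level $x$ and covariate values $w_1,\ldots,w_n$. Let $\mathcal L$ be the set of labels, so that $|\mathcal L|\le(n^2+1)^{J+1}$.

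A *cube* of $F\subset\mathcal L^n$ consists of a set $I\subset\{1,\ldots,n\}$ and an unordered conflicting pair of labels at each $i\in I$, such that all $2^{|I|}$ choices of one label from each pair occur in members of $F$. Its dimension is $|I|$.

**Lemma 1.** *If $F$ has no cube of dimension greater than $d$, then it can be covered by at most $\exp(Cd\log^2n)$ products of conflict-free sets.*

*Proof.* For $G\subset F$, let $V(G)$ count the cubes of $G$, including the empty cube when $G\ne\emptyset$. Then $V(F)\le(1+n|\mathcal L|^2)^d$. Let $G_{i,\ell}$ consist of the members of $G$ with label $\ell$ at $i$. If $\ell$ and $\ell'$ conflict, then
$$V(G)\ge V(G_{i,\ell})+V(G_{i,\ell'}).$$
Indeed, a cube of either subclass is a cube of $G$ that does not use $i$, and a cube of both gives a further cube of $G$ that uses $i$. It follows that
$$\mathcal H_i(G)=\{\ell:V(G_{i,\ell})>V(G)/2\}$$
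is conflict-free.

Given $(\ell_1,\ldots,\ell_n)\in F$, start with $G=F$ and scan $i=1,\ldots,n$. If $\ell_i\in\mathcal H_i(G)$, set $C_i=\mathcal H_i(G)$. Otherwise set $C_i=\{\ell_i\}$, record $(i,\ell_i)$, and replace $G$ by $G_{i,\ell_i}$.

Each record at least halves $V(G)$, and $G$ remains nonempty. There are therefore at most $\log_2V(F)$ records. The records determine $C_1\times\cdots\times C_n$, which contains the given sequence. At most $(1+n|\mathcal L|)^{\log_2V(F)}$ products arise. $\square$

**Lemma 2.** *There are constants $C_1$ and $n_0$ with the following property. Let $F$ be the set of label sequences of a variation independent model $\mathcal M$. If $n\ge n_0$, $1\le m\le n$, $x\ge1/n$ and $x>C_1r_m(\mathcal M)$, then every cube of $F$ has dimension less than $C_1m\log^2n$.*

*Proof.* Suppose there is a cube of dimension $d\ge C_1m\log^2n$. Its covariate values are necessarily distinct, and we number them $w_1,\ldots,w_d$. At $w_i$, choose unrounded representatives $(\bar g_i^0,Q_i^0)$ and $(\bar g_i^1,Q_i^1)$ of its two labels. Then
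$$|\bar g_i^0(a)-\bar g_i^1(a)|\,|Q_i^0-Q_i^1|\ge x-2n^{-2}\ge x/2.$$

Fix the outcome regressions at the other doses. Call a distribution *ideal* if $W$ is supported on $w_1,\ldots,w_d$, $Y$ is binary, and the nuisance values at $w_i$ are $(\bar g_i^{\sigma_i},Q_i^{\tau_i})$ for some $\sigma,\tau\in\{0,1\}^d$. By variation independence, each ideal distribution has a counterpart in $\mathcal M$ with the same covariate distribution and with nuisance values within $n^{-2}$. Their $m$-fold products are within $(J+1)/n$ in total variation, and their curves are within $n^{-2}\le x/n$.

Put $\kappa=\epsilon/(16J)$. For large $C_1$ and $n_0$, Markov's inequality therefore gives an estimator $\tilde\psi$, based on $m$ observations, such that
$$P\{|\tilde\psi-\Psi(P)(a)|>\kappa x/10\}\le0.1\quad\text{for every ideal }P.\tag{7}$$
We show that this is impossible. Let $\Delta$ be the range of the $2d$ numbers $Q_i^\tau$.

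*Case 1: $x\le\Delta/\sqrt m$.* Two of these numbers, belonging to different covariate values, differ by at least $\Delta/2$. Give those two covariate values the probabilities $1/2\pm1/(8\sqrt m)$, in either order. The resulting parameters differ by at least $x/8$. By Pinsker's inequality, the two laws of the sample are within $0.3$ in total variation. This contradicts (7).

*Case 2: $x>\Delta/\sqrt m$.* Let $L=\lceil2\log_2n\rceil$ and $\Lambda=1+L^2$. Let $y_0,\ldots,y_L$ be the extremal points of the Chebyshev polynomial $T_L$, transported to $[1,\Lambda]$. Let $c_l$ be the value at zero of the $l$th Lagrange basis polynomial. The $c_l$ alternate in sign, so
$$\sum_lc_l=1,\qquad\sum_lc_ly_l^k=0\quad(1\le k\le L),\qquad\sum_l|c_l|=T_L(1+2/L^2)\le\cosh2<4.\tag{8}$$
Define a signed measure on triples $(z,\sigma,\tau)$ by
$$\nu_i(y_l,\sigma,\tau)=s_i\,\kappa\,\frac{c_l}{y_l}\,\frac{(-1)^{\sigma+\tau}}{\bar g_i^\sigma(a)}.$$
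Choose the sign $s_i$ so that
$$\int zQ_i^\tau\,d\nu_i=\kappa\Big|\frac1{\bar g_i^0(a)}-\frac1{\bar g_i^1(a)}\Big|\,|Q_i^0-Q_i^1|\ge\frac{\kappa x}2.$$
We have $\|\nu_i\|_1\le\int z\,d|\nu_i|\le1$, and $\nu_i$ annihilates every function that does not depend on $\tau$. Thus
$$|\nu_i|\pm\nu_i+(1-\|\nu_i\|_1)\delta_{(1,0,0)}$$
are probability measures with a common mean of $z$, which lies in $[1,2]$. Drawing the triples $(z_i,\sigma_i,\tau_i)$ independently and setting $P(W=w_i)=z_i/\sum_lz_l$ defines two priors on ideal distributions.

Let $\vartheta_\pm=\sum_iE_\pm z_iQ_i^{\tau_i}/\sum_iE_\pm z_i$. Then $\vartheta_+-\vartheta_-\ge\kappa x/2$. Moreover,
$$\Psi(P)(a)-\vartheta_\pm=\frac{\sum_iz_i(Q_i^{\tau_i}-\vartheta_\pm)}{\sum_iz_i}.$$
The numerator has mean zero and variance at most $2d\Lambda\Delta^2$, and the denominator is at least $d$. The second moment of the ratio is thus at most $2\Lambda mx^2/d$. For large $C_1$, the parameter is within $\kappa x/10$ of $\vartheta_\pm$ with prior probability at least $0.9$. By (7), the priors can then be distinguished with each error probability at most $0.2$.

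Consider instead the experiment with independent $\operatorname{Poisson}(hz_i)$ numbers of observations at the points $w_i$, where $h=20m/d$. With probability at least $0.99$, it contains $m$ observations, from which we can extract an i.i.d. sample. Let $p_{\sigma\tau}$ be the probability function of $(A,Y)$ at $w_i$. The probabilities, under the two priors, of seeing the list $o_1,\ldots,o_k$ at $w_i$ differ by
$$2s_i\kappa\,\frac{h^k}{k!}\Big[\sum_lc_ly_l^{k-1}e^{-hy_l}\Big]\Big[\sum_{\sigma,\tau}\frac{(-1)^{\sigma+\tau}}{\bar g_i^\sigma(a)}\prod_{j\le k}p_{\sigma\tau}(o_j)\Big].$$

The second bracket vanishes for $k=0$. It also vanishes for $k=1$, because $p_{\sigma\tau}(o)/\bar g_i^\sigma(a)$ is free of $\sigma$ when the dose is $a$, and free of $\tau$ otherwise. For $k\ge2$, expand the exponential. By (8), all terms of total degree at most $L+1$ in $h$ vanish. For large $C_1$ we have $2h\Lambda\le1/2$, so the absolute differences sum to at most
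$$2\sum_{k\ge L+2}\frac{(2h\Lambda)^k}{k!}\le2^{-L}.$$
The two Poisson experiments are therefore within $d2^{-L}\le1/n$ in total variation. This contradicts the existence of the test. $\square$

**Proof of Theorem 2.** We first bound the areas. Suppose a conflict-free set has range $s>0$ in the coordinate $\bar g(a|\cdot)$. Its two extreme members differ by at most $x/s$ in the $Q$ coordinate. Every other member is at distance at least $s/2$ from one of them in the first coordinate, and hence within $2x/s$ of it in the second. The bounding rectangle thus has area at most $5x$. Allowing for rounding, each box constructed at level $x$ has area at most $5x+3n^{-2}\le8x$.

The estimator is bounded, so we may assume that $n\ge n_0$ and $C_1r_m(\mathcal M_k)<1$. Let $x$ be the smallest level in the grid that exceeds $C_1r_m(\mathcal M_k)$. Then $x\le2C_1r_m(\mathcal M_k)+2/n$. By Lemmas 1 and 2,
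$$\log N_{k,x}\le Cm\log^4n$$
for every value of the covariates. If $P_0\in\mathcal M_k$, one of these boxes is valid. Apply Theorem 1 at each dose and minimize over $m$. $\square$

## Appendix C

In this appendix, constants depend only on $\rho$, and $\|\cdot\|$ applied to a matrix is its operator norm. We set $Q(2,\cdot)\equiv1/2$ and write
$$\bar g(1|w)=\{1+\alpha(w)\}/2,\qquad Q(1,w)=\{1+\beta(w)\}/2.$$
Estimating the curve is equivalent to estimating $E\beta(W)$. With $R=1\{A=1\}$, the variables $U=2R-1$ and $V=2R(2Y-1)$ satisfy
$$E(U|W)=\alpha,\qquad E(V|W)=(1+\alpha)\beta,\qquad UV=V.\tag{9}$$

### C.1 Construction on one block

For a large integer $j$, put
$$t=2^j,\qquad D=4j,\qquad\gamma^2=t^{-\rho}D^{-4},\qquad\Gamma=D\gamma.$$
The covariate values in block $j$ are the $2^D=t^4$ leaves of a complete binary tree of depth $D$. For each *seed* $s\in\{1,\ldots,2^t\}$, let $\xi_s$ assign a sign to every edge. Let $\zeta_s(w)$ be the sign of the last edge on the path from the root to $w$, and let $\phi_s(w)$ be $\gamma$ times the sum of the other signs on that path. Define
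$$\alpha_s=(1+\phi_s)(1+\gamma\zeta_s)-1,\qquad\beta_s^\pm=\phi_s\pm(\gamma\zeta_s-\gamma^2).$$
The model $\mathcal M_\pm^{(j)}$ allows all pairs $(\alpha_s,\beta^\pm_{s'})$, where $s$ and $s'$ vary independently.

All these functions are bounded by $2\Gamma\le1/2$. They are within $\Gamma^2$ of their linear parts,
$$\alpha_s^\circ=\phi_s+\gamma\zeta_s,\qquad\beta_s^\circ=\phi_s\pm\gamma\zeta_s.$$
Below, $\bar\phi_s$ and $\bar\zeta_s$ denote averages over all leaves.

**Lemma 3.** *For all $j$ at least some $j_0$, the signs can be chosen so that the following hold.*

1. *For either model and every set $S$ of $v\le t^2$ leaves, there is a $v\times v$ matrix $N$ such that, with functions restricted to $S$,*
$$\|N\|\le CD,\qquad\sum_i|N_{ii}-1|\le CD^2\sqrt v,\qquad\max_{s,s'}|\alpha_s^{\circ\top}N\beta_{s'}^\circ|\le C\Gamma^2(\sqrt{tv}+t).$$

2. *For every set $S$ of $n_1=\lceil256t/\gamma^2\rceil$ leaves and every seed $s'$, at most $2^D$ seeds $s$ satisfy $\sum_S(\alpha_s-\alpha_{s'})^2<16t$.*

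3. *Draw $s=s'$ uniformly, and let $W$ be uniform and $Y$ binary. For $n\le t^{1+\rho}$, the laws of $(O_1,\ldots,O_n,\bar\phi_s)$ in the two models are within $1/4$ in total variation. Also, $|\bar\zeta_s|\le\gamma/2$ for at least $7/8$ of the seeds.*

*Proof.* Choose all signs independently and uniformly. We show that each property has probability tending to one as $j\to\infty$.

*Property 1.* Fix $S$ and one of the models. Let $\Phi$ be the incidence matrix between the leaves in $S$ and the edges on their paths. Let $\Sigma$ be diagonal, with the sign of the model on the last edges and $1$ on all other edges. Then $\alpha_s^\circ=\gamma\Phi\xi_s$ and $\beta_s^\circ=\gamma\Phi\Sigma\xi_s$.

Order $S$ from left to right and divide it into consecutive quartets, leaving at most three leaves over. Let $\Pi_0$ be the orthogonal projection onto the vectors that sum to zero on each quartet and vanish on the leftover leaves. The leaves below an edge form an interval, so an edge splits at most two quartets. Each quartet is split by at most $4D$ edges. The absolute column and row sums of $\Pi_0\Phi$ are therefore at most $8$ and $4D$, and
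$$\|\Pi_0\Phi\|^2\le32D.\tag{10}$$

Number the leaves of a quartet so that 1 and 2 have the deepest common ancestor. The edge above that ancestor lies on the paths to 1 and 2, and not on the paths to 3 or 4. With $e_1,\ldots,e_4$ the coordinate vectors, put
$$M_0=(e_1-e_2)(e_1-e_2)^\top+(e_3-e_4)(e_3-e_4)^\top,\qquad M_1=(e_1-e_3)(e_2-e_4)^\top.$$
Let $\tau(M)=\operatorname{tr}(\Phi^\top M\Phi\Sigma)$. Then $|\tau(M_0)|\le4D$. An edge contributes $1$ to $\tau(M_1)$ if the leaves of the quartet below it are exactly $\{1,2\}$ or $\{3,4\}$, and contributes $0$ otherwise. Hence $\tau(M_1)\ge1$.

Let $M$ be the sum, over all quartets, of $M_0-\{\tau(M_0)/\tau(M_1)\}M_1$. Then
$$M=\Pi_0M\Pi_0,\qquad\|M\|\le CD,\qquad\tau(M)=0,$$
and $M_{ii}=1$ except at the leftover leaves.

For a list of $b$ seeds, let $\Pi_1$ be the orthogonal projection onto the span of the vectors $\Pi_0\alpha_s^\circ$ and $\Pi_0\beta_s^\circ$, with $s$ in the list. Define
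$$N=(\Pi_0-\Pi_1)M(\Pi_0-\Pi_1),\qquad B=\Phi^\top N\Phi\Sigma.$$
Then $\alpha_s^{\circ\top}N\beta_{s'}^\circ=\gamma^2\xi_s^\top B\xi_{s'}$, and this vanishes if either seed is listed. Since $\|N\|\le\|M\|$ and $N-M$ has rank at most $4b$, inequality (10) gives
$$\sum_i|N_{ii}-1|\le3+CDb,\quad|\operatorname{tr}B|\le CD^2b,\quad\|B\|\le CD^2,\quad\|B\|_F\le CD^2\sqrt v.\tag{11}$$

The Hanson–Wright inequality [23] states that, for a vector $\xi$ of independent uniform signs, a fixed matrix $G$ and $u\ge1$,
$$P\{|\xi^\top G\xi-\operatorname{tr}G|>C(\|G\|_F\sqrt u+\|G\|u)\}\le e^{-u}.$$
Condition on the signs of the listed seeds, and apply this inequality to $\xi_s$ or to $(\xi_s,\xi_{s'})$. A fixed pair of unlisted seeds then violates
$$|\xi_s^\top B\xi_{s'}-1\{s=s'\}\operatorname{tr}B|\le CD^2(\sqrt{tv}+t)\tag{12}$$
with probability at most $2^{-3t}$.

Start with the empty list. As long as some unlisted pair violates (12), add its seeds to the list and recompute $B$. By successive conditioning, any specified sequence of $h$ pairs occurs with probability at most $2^{-3th}$. The procedure therefore lasts $h$ steps with probability at most $2^{-th}$.

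Take $h=\lceil2Dv/t\rceil$. There are at most $2^{Dv}$ sets of size $v$. Outside an event of probability at most $2\sum_{v\ge1}2^{-Dv}$, the procedure thus stops with $b\le4Dv/t$, for every $S$ and both models. For $v\le t^2$, this gives $b\le4D\sqrt v$. Property 1 follows from (11), (12) and $D\le\sqrt t$.

*Property 2.* Fix $S$ and $s\ne s'$, and condition on all signs except $\zeta_s$. The two possible values of $\alpha_s(w)$ differ by at least $\gamma$. Independently across $w$, we thus have $|\alpha_s(w)-\alpha_{s'}(w)|\ge\gamma/2$ with probability at least $1/2$. By Hoeffding's inequality, the sum of squares is less than $16t$ with probability at most $e^{-n_1/8}$.

Given $\xi_{s'}$, these events are independent across $s$. The property therefore fails with probability at most
$$2^{2^D}\,2^t\,(2^te^{-n_1/8})^{2^D}\longrightarrow0.$$

*Property 3.* It suffices to take $n=\lfloor t^{1+\rho}\rfloor$. First replace the seed by a completely random assignment of signs. Condition on $\phi$ and on $W_1,\ldots,W_n$, and suppose that these covariate values are distinct. Averaging over $\zeta$, the observations are independent, with
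$$P(A=1)=\frac{1+\phi}2,\qquad P(A=1,Y=1)=\frac{(1+\phi)^2}4$$
in both models, because $E(1+\gamma\zeta)(\gamma\zeta-\gamma^2)=0$. The two laws of $(O_1,\ldots,O_n,\bar\phi)$ are thus within $n^2/2^D\le1/t$.

Next we compare a completely random assignment with a random seed. Let $\Lambda_s$ be the likelihood ratio of the sample under seed $s$, relative to $\alpha=\beta=0$. Under this reference law,
$$E\Lambda_s^2\le(1+C\Gamma^2)^n\le e^{Ct/D^2}.$$
The variable $\bar\phi$ takes at most $2D2^D+1$ values. For each such value $y$, the density $2^{-t}\sum_s\Lambda_s1\{\bar\phi_s=y\}$ is an average of independent terms. Its expectation over the signs is the corresponding density under a completely random assignment. By Cauchy–Schwarz, the expected $L^1$ distance between the two joint laws is at most
$$(2D2^D+1)\,(2^{-t}e^{Ct/D^2})^{1/2}\longrightarrow0.$$
Finally, $E\bar\zeta_s^2=2^{-D}=o(\gamma^2)$. Markov's inequality completes the proof. $\square$

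### C.2 Each model on a block is easy

**Lemma 4.** *Uniformly in $j\ge j_0$ and $m\ge1$, we have $r_m(\mathcal M_\pm^{(j)})\le Cm^{-\rho}\log(2m)$.*

*Proof.* If $m\le t$, estimate $E\beta(W)$ by the sample mean of $V$. By (9), its bias is at most $4\Gamma^2\le4m^{-\rho}$.

If $m\ge t^2$, apply Theorem 1 with $2^t$ equally weighted boxes, each of which specifies one treatment mechanism and leaves $Q$ free. They have area zero, and the error is at most $C(m^{-1/2}+t/m)\le Cm^{-1/2}$.

Now let $t<m<t^2$, so that $D\le C\log m$. Split the sample in half and distinguish two cases.

*The first half contains at least $n_1$ distinct leaves.* Using only the covariates, choose one observation at each of $n_1$ distinct leaves $S$. Let $\hat s$ minimize $\sum_S(U-\alpha_{s'})^2$ over $s'$. If $s$ is the true seed, Hoeffding's inequality shows that $s'$ fits at least as well as $s$ with probability at most $\exp\{-\sum_S(\alpha_s-\alpha_{s'})^2/8\}$. Hence
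$$\sum_S(\alpha_s-\alpha_{\hat s})^2<16t$$
except with probability $e^{-t}\le1/m$. By Property 2, this confines $s$ to a known list of at most $2^D$ seeds. Apply Theorem 1 to the second half of the sample, with one box for each seed in the list. The estimator is bounded, and its error is at most $C(m^{-1/2}+D/m)$.

*The first half contains fewer than $n_1$ distinct leaves.* Condition on its covariates. We estimate the sum of $\beta(W_i)$ over this half.

Form as many disjoint triples of observations at the same leaf as possible. For such a triple, (9) gives
$$E\{3V_1(1-U_2+U_2U_3)\}=3\beta(1+\alpha^3).$$
Summing these statistics estimates the contribution of the triples with error at most $C(\sqrt m+m\Gamma^4)$.

The remaining observations can be divided into two sets, each with distinct leaves. Consider one of them, of size $v\le\min(m,n_1)$, and take $N$ from Property 1. Collect the values of $U$ and $V$ into vectors $\mathbf U$ and $\mathbf V$. By (9),
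$$E\,\mathbf U^\top N\mathbf V=\alpha^\top N\{(1+\alpha)\beta\}+\sum_iN_{ii}(1-\alpha_i^2)\beta_i.$$
This differs from $\sum_i\beta_i$ by at most
$$|\alpha^{\circ\top}N\beta^\circ|+CDv\Gamma^3+2\Gamma\sum_i|N_{ii}-1|.$$
Replacing observation $i$ changes the statistic by at most $C\{|(N\mathbf V)_i|+|(N^\top\mathbf U)_i|+|N_{ii}|\}$. The Efron–Stein inequality therefore bounds its variance by $CD^2v$.

Increase $j_0$, if necessary, so that $D^2\Gamma\le1$. Use $v\le\sqrt{mn_1}$, divide by the number of observations, and add the sampling error of the covariates. The error for $E\beta(W)$ is at most
$$C\Big\{\frac D{\sqrt m}+\Gamma^2\sqrt{\frac tm}+D\Gamma^3\sqrt{\frac{n_1}m}+\Gamma^4\Big\}.$$
The second and third terms are at most $Ct^{-\rho}\sqrt{t/m}\le Cm^{-\rho}$. The last is at most $t^{-2\rho}\le m^{-\rho}$. $\square$

### C.3 Proof of Theorem 3

Let $\mathcal W$ be the disjoint union of the blocks $j\ge j_0$. Let $\mathcal M_\pm$ allow any pair of seeds in each block, using the functions $\beta^\pm$ throughout. Both models are variation independent, and they have the same class of treatment mechanisms.

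*Upper bound.* Partition $\mathcal W$ into the blocks with $2^j\le n$ and the union of all the other blocks. Condition on the part to which each observation belongs. In each of the first parts, use Lemma 4. In the last part, $|\alpha\beta|\le4n^{-\rho}$, and we use the sample mean of $V$. Weight the estimates by the observed proportions $n_l/n$. There are $O(\log n)$ parts, so the error is at most
$$Cn^{-1/2}+C\sum_{l:\,n_l>0}\frac{n_l}n\,n_l^{-\rho}\log(2n)\le Cn^{-\rho}\log^2n.$$

*Lower bound.* Choose the smallest $j\ge j_0$ such that $t^{1+\rho}\ge n$, and use the two priors of Property 3 on that block. Under them,
$$\psi_0(1)-\frac{1+\bar\phi_s}2=\mp\frac{\gamma^2-\gamma\bar\zeta_s}2.$$
Given any estimator $\tilde\psi$, test between the priors using the sign of $\tilde\psi(1)-(1+\bar\phi_s)/2$. This test is correct whenever $|\bar\zeta_s|\le\gamma/2$ and $|\tilde\psi(1)-\psi_0(1)|<\gamma^2/4$. By Property 3, its error probabilities sum to at least $3/4$. Under one of the priors, therefore, $|\tilde\psi(1)-\psi_0(1)|\ge\gamma^2/4$ with probability at least $1/4$. It follows that
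$$r_n(\mathcal M_+\cup\mathcal M_-)\ge c\gamma^2\ge c'n^{-\rho/(1+\rho)}\log^{-4}n.\qquad\square$$
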